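# OPTIMAL REGRET EXPONENTS FOR TABULAR REINFORCEMENT LEARNING UNDER A SMOOTHLY LINKED SCALAR DIFFUSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

If the kernel of an episodic MDP has mean-square displacement at most $\nu$ per episode, the worst-case cost of tracking it is known to scale as $\nu^{1/4}$ per episode. That lower bound uses kernels that jump at random times. We study the systems that motivate the model, in which the MDP is an unknown smooth function of a hidden, nondegenerate scalar random walk with step size $\sqrt\nu$. For a $\beta$-Hölder function with fixed $\beta\ge1$, we prove that the minimax dynamic regret over $K$ episodes is $\sqrt K+K\nu^{\beta/(2\beta+2)}$, up to factors polynomial in the size of the MDP and in $\log K$. For uniformly analytic functions it is $\sqrt K+K\sqrt\nu$. One algorithm attains all these rates without knowing the function, its smoothness or $\nu$, and without any margin, observability or mixing condition. We do not claim that it is computationally efficient. For Gaussian walks in any fixed dimension and finite $\beta$, we obtain the same exponents with exponential dependence on the size of the MDP.

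**Keywords.** latent diffusion; nonstationary reinforcement learning; dynamic regret; Hölder smoothness; minimax rates.

## 1 INTRODUCTION

The dynamics of a controlled system often depend on a hidden quantity that wanders at random, such as a level of demand or of scarcity. An agent must follow this quantity and learn how it affects the dynamics. It must do both from the trajectories of its own policies.

Suppose the hidden quantity moves by about $\sqrt\nu$ per episode. Variation-budget methods then guarantee dynamic regret of order $\nu^{1/6}$ per episode (Mao et al., 2021; Wei and Luo, 2021). Anonymous (2026) observed that random movements largely cancel, introduced *diffusive distribution shift*, and improved the rate to $\nu^{1/4}$. The leading example in that work, and its wind-storage study, are smooth functions of a scalar random walk. Its lower bound instead redraws the optimal actions at random times. The authors suggest that smooth models might be easier under additional margin, observability or mixing assumptions.

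We determine the cost of this leading example for nondegenerate walks, with none of those assumptions. Our contributions are the following.

**The exponent at every smoothness.** Let the MDP be a $\beta$-Hölder function of the scalar walk. The minimax regret is
$$\sqrt K+K\nu^{\beta/(2\beta+2)},$$
up to factors polynomial in the numbers of states and actions, the horizon, $\beta$ and $\log K$. The fourth root is the case $\beta=1$.

**A square-root law.** For uniformly analytic functions, the cost of drift is $\sqrt\nu$ per episode. At $\nu=1/K$, the MDP can move a constant distance during learning. The two earlier guarantees are then $K^{5/6}$ and $K^{3/4}$. Ours is $\sqrt K$, the exponent of a stationary MDP.

**Adaptive learning with polynomial dependence on size.** The optimal policy can switch superpolynomially often along the curve of models, so counting switches does not give these bounds. CURVE-TRACK instead learns the curve from noisy observations of several coordinates at once. ADA-CURVE combines copies of it and needs no knowledge of the function, $\beta$ or $\nu$.

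These results concern regret only. We do not optimize the polynomial factors or bound the running time.

## 2 MDPS DRIVEN BY A HIDDEN DIFFUSION

This section defines the environment and the learning objective.

### 2.1 MODEL

There are $S\ge2$ states, $A$ actions, horizon $H$, and a known initial distribution. A *row* is a triple $(h,s,a)$. Each row has $S+1$ *coordinates*: its $S$ transition probabilities and the mean of its reward, which takes values in $[0,1]$. A model is thus a vector $z$ in a convex set $\mathcal Z\subset[0,1]^m$, where $m=HSA(S+1)$. A visit to a row gives one unbiased observation of each of its coordinates.

Episode $k$ is played in the model $F(\theta_k)$, where $F:\mathbb R\to\mathcal Z$ is the *link*.

**Assumption 2.1 (Nondegenerate scalar diffusion).** *The process $(\theta_k)$ is independent of the agent's randomization and of the trajectory noise. For some $\sigma\in(0,1]$ and some filtration $(\mathcal G_k)$ to which $\theta_k,\xi_k,\gamma_k$ are adapted,*
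$$\theta_{k+1}=\theta_k+\sigma\xi_{k+1}+\sigma^2\gamma_k,\qquad|\gamma_k|\le1,$$
$$\mathbb E[e^{t\xi_{k+1}}\mid\mathcal G_k]\le e^{t^2/2}\quad(t\in\mathbb R),\qquad\mathbb P(|\xi_{k+1}|\ge\tfrac12\mid\mathcal G_k)\ge\tfrac12 .$$

We write $\nu=\sigma^2$. The assumption covers Gaussian and Rademacher walks, with or without mean reversion of size at most $\nu$ per episode.

**Definition 2.2 (Smooth links).** For $1\le\beta<\infty$, the class $\mathcal H_\beta$ consists of links whose coordinates satisfy two conditions. The derivatives of orders $1,\dots,\lceil\beta\rceil-1$ are bounded by one. The derivative of order $\lceil\beta\rceil-1$ is Hölder with exponent $\beta+1-\lceil\beta\rceil$ and constant one. The uniformly analytic class $\mathcal H_\infty$ consists of links with $|F_i^{(l)}|\le l!$ for all $i$ and $l\ge1$.

**Relation to diffusive distribution shift.** These kernels satisfy the displacement condition of Anonymous (2026) with rate at most $S^2\nu$. The wind-storage kernel in that paper is affine in $\sin\theta$ and satisfies the bounds defining $\mathcal H_\infty$. We also allow rewards to move and kernels to depend on the stage.

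### 2.2 POLICY LEARNING PROBLEM

Let $\Pi$ be the set of deterministic Markov policies. Write $v^\pi(z)\in[0,1]$ for the value of $\pi$ divided by $H$, and $v^\star=\max_\pi v^\pi$. Let $d_i^\pi(z)$ be the probability that $\pi$ visits the row of coordinate $i$. The agent knows $S,A,H$ and $K\ge2$, and chooses $\pi_k$ from earlier trajectories. Its dynamic regret is
$$\mathrm{Reg}_K=H\sum_{k=1}^K\big[v^\star(F(\theta_k))-v^{\pi_k}(F(\theta_k))\big].$$
*Normalized* regret omits the factor $H$.

Throughout, $C$ and $c$ denote positive universal constants, and $L=\lceil C\log(mK)\rceil$ with $C$ large. We write $X\lesssim Y$ if $X\le(mL)^CY$. For $\beta=\infty$, read $\beta/(\beta+1)$ as $1$.

## 3 TWO INFORMATION LIFETIMES

This section explains the rate heuristically. The proofs do not rely on it.

**The position.** Averaging $W$ episodes locates $\theta_k$ with squared error about $1/W+\nu W$. The best window is $W=\nu^{-1/2}$, with error $\rho=\nu^{1/4}$. This is the lifetime found by Anonymous (2026). However, the error affects a decision only when $\theta_k$ is within $\rho$ of a policy switch. A nondegenerate walk spends a fraction of about $\rho$ of its time there, so the average loss is $\rho^2=\sqrt\nu$.

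**The curve.** Over $W$ episodes, the link is a polynomial up to error $(\nu W)^{\beta/2}$. Learning this polynomial costs $W^{-1/2}$ per episode. The two terms balance at the longer lifetime $W=\nu^{-\beta/(\beta+1)}$, where each equals $\nu^{\beta/(2\beta+2)}$.

**Obstacles.** Even affine rewards can produce superpolynomially many policy switches (Carstensen, 1983). The agent also learns about $\theta_k$ only through rows that good policies visit, and these rows move at unknown and very different speeds. Finally, a coordinate may reverse direction, and then it does not identify the position. Section 4 handles the first two difficulties, and Section 5 the third.

## 4 LEARNING ON A REGULAR SEGMENT

We first consider a stretch of episodes during which every coordinate is essentially a monotone function of the hidden position. Let $n=N^2$ be a power of four, with $n\le4K$.

**Definition 4.1.** A polynomial map $f:\mathbb C\to\mathbb C^m$ is a *regular curve* if $f([-2,2])\subset\mathcal Z$, all $f_i(0)$ and $f_i'(0)$ are nonzero, and
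$$\Big|\frac{f_i(x)}{f_i(0)}-1\Big|\le\frac1{8H},\qquad\Big|\frac{f_i'(x)}{f_i'(0)}-1\Big|\le\frac14\qquad(x\in\mathbb C,\ |x|\le8).$$
Its *speeds* are $a_i=|f_i'(0)|$. Models $z_1,\dots,z_n$ form a *regular segment* if there are a regular curve $f$ and points $x_t\in[-1,1]$ such that:

- **(R1)** $\|z_t-f(x_t)\|_1\le1/N$ for all $t$.
- **(R2)** $|x_t-x_{t'}|\le\sqrt{|t-t'|/n}$ for all $t,t'$.
- **(R3)** Every interval of length $r\ge1/N$ contains $x_t$ for at most $L^4rn$ indices $t$.

### 4.1 ALGORITHM DESIGN

CURVE-TRACK divides its episodes into $N$ batches of $N$. It keeps upper bounds $\alpha_i$ on the speeds and plays only policies that are optimal for some plausible model. If these policies disagree too much for too long, it concludes that a speed bound is loose and halves it. A *stage* is the period between two halvings. Below, "earlier batches" always means earlier batches of the current stage.

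The thresholds $\Lambda_1,\Lambda_2\lesssim1$ depend only on $m$ and $K$. They are fixed in Lemmas D.2 and D.3.

**Algorithm 1: CURVE-TRACK($n$).** Use the first $HSA$ batches to compute visit estimates $\hat d_i^\pi$ and a floor $\tau\lesssim1/N$, as in Lemma D.1. Set every $\alpha_i=1$. In each remaining batch $b$, do the following.

1. **Form the plausible models.** A *candidate* is a regular curve $\tilde f$ with speeds at most $\alpha$, together with points $\tilde x_{b'}\in[-1,1]$ for batch $b$ and the earlier batches. It must satisfy $|\tilde x_{b'}-\tilde x_{b''}|\le2\sqrt{|b'-b''|/N}$ and the tests (1) below. Let $\mathcal C_b$ be the set of resulting models $\tilde f(\tilde x_b)$.

2. **Measure the disagreement.** Let $\Pi_b$ contain the policies that are optimal for some model in $\mathcal C_b$. Set
$$\Delta_b=\sup_{z\in\mathcal C_b}\ \max_{\pi,\pi'\in\Pi_b}\big[v^\pi(z)-v^{\pi'}(z)\big].$$

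3. **Choose a pivot.** The *weight* $p_{b,i}$ is the least power of two that is at least $\max\{\tau,\max_{\pi\in\Pi_b}\hat d_i^\pi\}$. The *pivot* $j$ maximizes $p_{b,j}\alpha_j$. Call this maximum $\omega$.

4. **Label the batch.**
   - Its *anchor* $u_b$ is $\inf_{z\in\mathcal C_b}p_{b,j}z_j$, rounded down to a multiple of $1/N$.
   - For each $i$, the batch joins the *class* $(i,j,p_{b,i},p_{b,j})$.
   - Its *accuracy* $\delta_{b,i}$ in that class is the least power of two $\delta\in[1/N,1]$ such that at least $1/(N\delta^2)$ earlier batches $b'$ of the class have $b-b'\le N\delta^2/\omega^2$. If there is no such $\delta$, set $\delta_{b,i}=1$.

5. **Play.** For each $i$, fix a maximizer of $\hat d_i^\pi$ over $\Pi_b$. In each episode, draw one of these $m$ policies uniformly. Let $y_{b,i}$ be the mean observation of coordinate $i$ in the batch, or zero if there is none.

6. **Tighten a speed bound.** If the disagreements of this stage's batches with pivot $j$ sum to more than $\Lambda_2$, halve $\alpha_j$ and start a new stage.

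**The tests.** A *test set* $T$ consists of the earlier batches of one class $(i,j,p',p)$, optionally restricted to a time interval, to one accuracy, and to anchors in an interval. For every test set and both $l\in\{i,j\}$, a candidate must satisfy
$$\Big|\sum_{b'\in T}p_{b',l}\big(y_{b',l}-\tilde f_l(\tilde x_{b'})\big)\Big|\le\Lambda_1\sqrt{|T|/N}.\tag{1}$$
If $N\le m$, or $\tau>1$, or no candidate exists, the algorithm plays a fixed policy for the remaining episodes.

### 4.2 REGRET GUARANTEE

**Theorem 4.2 (Regret on a regular segment).** *There is a number $R\lesssim1$, depending only on $m$ and $K$, such that on every fixed regular segment of length $n$, CURVE-TRACK($n$) has normalized regret at most $R\sqrt n$ with probability at least $1-K^{-3}$.*

**Proof idea.** Tests over time intervals locate the current position. Tests over anchor intervals pool old observations taken at similar positions, and so learn each coordinate as a function of the pivot. What remains is an error along the true curve. We charge it to the second derivative of a convex envelope of the value functions. The total mass of this derivative is bounded however many switches there are.

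## 5 ADAPTIVE LEARNING WITH UNKNOWN SMOOTHNESS AND DIFFUSION RATE

The regular segments have unknown and unequal lengths. This section removes the need to know them and states the main results.

### 5.1 ADAPTIVE ALGORITHM DESIGN

Group the episodes into *rounds* of $q=2+\lfloor\log_4K\rfloor$, and play any leftover episodes arbitrarily. Each position within a round is a *lane*. The first lane belongs to an incumbent. There is one further lane for each power of four $w\le K$.

**Algorithm 2: ADA-CURVE.** The base algorithm is CURVE-TRACK, and $R\ge L$ is its regret coefficient. An *epoch* consists of blocks of planned lengths $n=1,4,16,\dots$ rounds. In each block:

1. Run a fresh base copy with horizon $n$ in the first lane. This *incumbent* sees only its own episodes.
2. For each power of four $w\le\min\{n,K\}$, divide the block into *cells* of $w$ rounds. On each cell, independently with probability $\sqrt{w/n}$, run a fresh *challenger* with horizon $w$ in lane $w$.
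3. Let $D$ be the challenger's cumulative normalized return minus the incumbent's, within the cell. Stop the challenger when $|D|\ge4R\sqrt w$. It *wins* if $D$ is then positive.
4. A lane with no running challenger repeats the incumbent's policy.
5. When $L$ challengers in one lane have won, end the block and start a new epoch.

The launch probabilities follow the replay schedules of Wei and Luo (2021) and Suk and Kpotufe (2022). The restart test compares realized returns, so it tolerates movement of the optimal value.

Call an interval $J$ of rounds *safe* if $|J|$ is a power of four and the following holds. Every fresh base run in one lane that starts in $J$, and whose horizon is a power of four $n\le|J|$, has normalized regret at most $R\sqrt n$ with probability at least $1-K^{-3}$. In the analysis, the environment continues past episode $K$.

**Proposition 5.1 (Summing over safe intervals).** *Fix any base algorithm, any $R\ge L$, and a deterministic sequence of models. Suppose each policy's normalized value varies by at most $\epsilon_0$ within each round. Let $\mathcal P$ be a family of disjoint safe intervals that covers all rounds, with $\epsilon_0\sqrt{|J|}\le1$ for each $J\in\mathcal P$. Then the expected normalized regret of Algorithm 2 is at most $L^CR\sum_{J\in\mathcal P}\sqrt{|J|}$.*

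### 5.2 ADAPTIVE REGRET AND MINIMAX OPTIMALITY

**Theorem 5.2 (Upper bound).** *Under Assumption 2.1, ADA-CURVE, given only $S,A,H,K$ and the initial distribution, satisfies*
$$\mathbb E[\mathrm{Reg}_K]\lesssim\beta^2\big(\sqrt K+K\nu^{\beta/(2\beta+2)}\big)\qquad\text{for every }1\le\beta<\infty\text{ and }F\in\mathcal H_\beta,$$
$$\mathbb E[\mathrm{Reg}_K]\lesssim\sqrt K+K\sqrt\nu\qquad\text{for every }F\in\mathcal H_\infty .$$

**Theorem 5.3 (Lower bound).** *Let $\beta\in[1,\infty]$, $\nu\in(0,1]$ and $S=A=H=2$. For every agent there are a link in $\mathcal H_\beta$ and a Gaussian walk with step variance $\nu$ such that*
$$\mathbb E[\mathrm{Reg}_K]\ge c\big(\sqrt K+K\nu^{\beta/(2\beta+2)}\big).$$
*The second term remains if the agent knows the link and $\nu$. For $\beta=\infty$, one fixed link gives that term for every $\nu$.*

**Discussion.** The hard instance embeds in every larger MDP, so the two theorems match in $K$ and $\nu$ up to logarithms. The long lifetime of Section 3 is also needed by restart methods. An agent that discards all data every $W\le K$ episodes pays $\Omega(K/\sqrt W)$ on some constant link, by the two-point bandit bound applied to each period. Restarting at the lifetime $\nu^{-1/2}$ therefore costs $\nu^{1/4}$ per episode in the worst case, even over $\mathcal H_\infty$.

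For Gaussian walks and finite $\beta$, the exponent does not depend on the latent dimension.

**Theorem 5.4 (Several hidden factors).** *Let $\theta_k\in\mathbb R^d$ be an exogenous walk with independent $N(0,\nu I_d)$ steps, where $\nu\le1$. Let $1\le\beta<\infty$, and let $F$ satisfy Definition 2.2 with partial derivatives. Algorithm 2, with EXP3.P over $\Pi$ as its base and $R=CL\sqrt{|\Pi|\log(2|\Pi|)}$, satisfies*
$$\mathbb E[\mathrm{Reg}_K]\le C_{S,A,H,d,\beta}\,L^C\big(\sqrt K+K\nu^{\beta/(2\beta+2)}\big).$$

Here the constant is exponential in $SH$. Theorem 5.3 supplies the matching exponent, since a link may ignore all factors but one.

## 6 CONCLUSION

For a tabular MDP driven by a nondegenerate scalar diffusion, the per-episode cost of drift falls from $\nu^{1/4}$ to $\sqrt\nu$ as the link goes from Lipschitz to uniformly analytic. One algorithm attains this whole range, with regret polynomial in the size of the MDP. It does so by using observations that are too old to locate the current position to learn the curve of models. Efficient computation, sharp dependence on $S,A,H$, and polynomial dependence for several hidden factors remain open.

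## A Appendix Organization

Section B discusses earlier work, and Section C collects tools. Section D analyzes CURVE-TRACK and contains the main argument. Section E analyzes the wrapper, and Section F combines the two. Sections G and H prove the lower bound and the multidimensional result.

## B Related Work

**Nonstationary RL.** The closest work is Anonymous (2026). Its displacement class includes jump processes that ours excludes, and at $\beta=1$ its dependence on the size of the MDP is much sharper than ours. For $\beta>1$, its guarantee and the variation-budget guarantees (Mao et al., 2021; Wei and Luo, 2021) have strictly worse exponents on our classes.

**Stochastic evolution.** Slivkins and Upfal (2008) study finitely many arms whose means follow independent Brownian motions. The observation that a diffusing gap is rarely small goes back at least to their work. Min and Russo (2023) bound Bayesian regret by the entropy rate of the optimal action.

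**Smoothness and significant shifts.** Jia et al. (2023) and Suk (2024) treat finitely many arms that are Hölder functions of time. Our models are rough in time, however smooth the link. Suk and Kpotufe (2022) bound finite-arm regret by a sum of square roots of phase lengths. Proposition 5.1 adapts their replay idea to a general base, and Theorem 5.4 follows the strategy of Suk (2024), who converts such a bound into a smoothness rate. Arguments that enumerate optimal actions become difficult when there are many actions. For a continuum of arms, for example, the guarantee of Akhtar et al. (2026) stops improving at smoothness two.

**Techniques.** Grouping observations to regress on a noisy covariate is due to Wald (1940). Lemma C.2 uses the binning argument of Russo and Van Roy (2013). Lemma D.1 is a standard layer-by-layer policy cover, and the occupation bound in Section F is a discrete form of Tanaka's argument.

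## C Imported Results and Basic Tools

### C.1 Imported results

Besides the standard inequalities of Azuma, Bernstein, Chernoff, Freedman and Pinsker, we use three results.

- **Two-point bound** (Lattimore and Szepesvári, 2020). Over $n$ rounds, every agent has regret at least $c\sqrt n$, averaged over the two orderings of two Bernoulli arms with means $\frac12\pm\frac1{4\sqrt n}$.
- **EXP3.P** (Auer et al., 2002). With $M$ arms and rewards in $[0,1]$, its realized regret over $n$ rounds is at most $C\sqrt{Mn\log(Mn/\delta)}+C\log(Mn/\delta)$ with probability $1-\delta$.
- **Tube volume** (Wongkew, 1993). For a nonzero polynomial of degree at most $D$ on $\mathbb R^d$ and $r\le1$, the $r$-neighborhood of its zero set meets each unit ball in volume at most $C_{d,D}\,r$.

### C.2 Regular curves

Subtracting the Bellman equations for two models gives
$$v^\pi(z')-v^\pi(z)=\sum_id_i^\pi(z)\,(z_i'-z_i)\,w_i^\pi(z').\tag{2}$$
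Here $w_i^\pi=1/H$ for a reward coordinate. For a transition coordinate, it is the normalized value from the corresponding next state. Thus $w_i^\pi\in[0,1]$ on $\mathcal Z$. Identity (2) is polynomial, so it also holds for complex arguments.

**Lemma C.1.** *Let $f$ be a regular curve. Then $a_i\le1$, and the following hold on $[-2,2]$.*

*(a) $\frac34a_i\le|f_i'|\le\frac54a_i$ and $|f_i''|\le a_i$.*

*(b) The first two derivatives of $d_i^\pi\circ f$ are bounded by $C$. Those of $v^\pi\circ f$ are bounded by $C\sum_id_i^\pi(f(0))\,a_i$.*

*(c) For all $i,j,\ell$, there is a real polynomial $P$ of degree at most $\ell$ with $|f_i-P\circ f_j|\le2^{1-\ell}$.*

*Proof.* Part (a) and $a_i\le1$ follow from the definition and Cauchy's estimates.

On $|x|\le8$ we have $|f_i(x)|\le(1+\frac1{8H})f_i(0)$. Hence $|d_i^\pi(f(x))|\le2$ and $|w_i^\pi(f(x))|\le2$ there. By (2),
$$|v^\pi(f(x))-v^\pi(f(0))|\le20\sum_id_i^\pi(f(0))a_i.$$
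Cauchy's estimates give (b).

For (c), put $\phi=(f_j-f_j(0))/f_j'(0)$, so that $|\phi(x)-x|\le|x|/4$. By Rouché's theorem, $\phi(x)=u$ has exactly one solution in $|x|<8$ whenever $|u|<6$. Thus $f_i\circ\phi^{-1}$ is analytic and bounded by $2$ on $|u|<6$. Since $\phi([-2,2])\subset[-3,3]$, its Taylor polynomial has the required accuracy. □

### C.3 A counting lemma for polynomials

Write $\|g\|_I=\sup_I|g|$.

**Lemma C.2.** *Let $I_1,\dots,I_M\subset[-2,2]$ be closed intervals of length at least $1/N$, with $M\le N$. Let $g_1,\dots,g_M$ be real polynomials of degree at most $\ell$, where $\ell\ge1$, and let $\delta\le1$. If $\sum_{b'<b}\min\{\delta,\|g_b\|_{I_{b'}}\}\le\Gamma$ for every $b$, then*
$$\sum_b\min\{\delta,\|g_b\|_{I_b}\}\le C(\Gamma+1)\ell^3\log^2(2N).$$

*Proof.* Fix $\eta\in[1/N,\delta]$ and put $\eta'=\eta/(2\ell+2)$. Process in order the indices $b$ with $\|g_b\|_{I_b}\ge\eta$. For each of them, at most $\Gamma/\eta'$ earlier indices $b'$ have $\|g_b\|_{I_{b'}}>\eta'$. With $\lfloor\Gamma/\eta'\rfloor+1$ bins, we can therefore place $b$ in a bin that contains none of those indices.

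To a nonempty bin, associate the symmetric convex body of polynomials $g$ of degree at most $\ell$ with $\|g\|_{I_{b'}}\le\eta'$ for all members $b'$. When $b$ joins, this body contains $g_b$, and $|g_b(x)|\ge\eta$ for some $x\in I_b$. The new body lies in the slab $|g(x)|\le\eta'$.

Let $V_0$ be the volume of the central section $g(x)=0$, using $g(x)$ as the last coordinate. By Brunn's theorem it is the largest parallel section, so the part of the body in the slab has volume at most $2\eta'V_0$. The double cone over that section with apexes $\pm g_b$ has volume at least $2\eta V_0/(\ell+1)=4\eta'V_0$. So each new member at least halves the volume.

Every such body contains $\{g:\|g\|_{[-2,2]}\le\eta'\}$. By the extremal property of Chebyshev polynomials, it is contained in $(16N)^\ell$ times this set. Each bin thus has at most $C\ell^2\log(2N)$ members.

It follows that at most $C(\Gamma+1)\ell^3\log(2N)/\eta$ indices were processed. Sum over dyadic $\eta$. The terms below $1/N$ contribute at most one. □

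## D Proof of Theorem 4.2

Fix a regular segment with curve $f$ and speeds $a_i$. Let $\bar x_b$ be the mean of $x_t$ over batch $b$. If $N\le m$ or $\tau>1$, then $N\lesssim1$ and the claim is trivial. We first establish two high-probability events. The rest of the proof is deterministic.

### D.1 Visit probabilities

**Lemma D.1.** *There is a power of two $\tau$ with $1/N\le\tau\lesssim1/N$ such that $HSA$ batches suffice to compute numbers $\hat d_i^\pi\in[0,1]$ satisfying, with probability at least $1-K^{-4}$,*
$$\tfrac14\hat d_i^\pi\le d_i^\pi(f(x))\le4\hat d_i^\pi+\tau\qquad\text{for all }\pi,\ i,\ x\in[-2,2].\tag{3}$$

*Proof.* Build a substochastic kernel $\hat P$ in increasing order of $h$, and let $\hat d$ denote its visit probabilities. For each row, spend one batch on a policy that maximizes $\hat d$ for that row. Keep the empirical frequency of a transition if it was observed at least $CH^2L$ times. Otherwise set it to zero.

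Suppose the row was visited $M\le N$ times. By regularity and (R1), the conditional means of the observations of transition $i$ sum to within $Mf_i(0)/(8H)+1$ of $Mf_i(0)$. Freedman's inequality shows that every kept entry is within a factor $e^{1/H}$ of $f_i(0)$. A trajectory prefix that uses only kept transitions therefore has probabilities under $\hat P$ and $f(x)$ within a factor $4$. This proves the lower bound in (3).

The expected count of transition $i$ in its batch is at least $\frac N8\max_\pi\hat d_i^\pi f_i(0)-2$. If $i$ is dropped, Chernoff's bound gives $\max_\pi\hat d_i^\pi f_i(0)\le CH^2L/N$. So, under any policy and any $f(x)$, the probability that $i$ is the first dropped transition on the trajectory is at most $CH^2L/N$. Summing over $i$ proves the upper bound, with $\tau$ of order $mH^2L/N$. □

In particular,
$$d_i^\pi(f(x))\le5p_{b,i}\qquad(\pi\in\Pi_b,\ x\in[-2,2]).\tag{4}$$

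### D.2 The true curve passes the tests

**Lemma D.2.** *There is $\Lambda_1\lesssim1$ such that, given (3), with probability at least $1-K^{-4}$ the values $f(\bar x_b)$ satisfy all tests (1) in all stages.*

*Proof.* We show that, with high probability,
$$\big|p_{b,i}\big(y_{b,i}-f_i(\bar x_b)\big)-\chi_{b,i}\big|\lesssim1/N,\tag{5}$$
where $\chi_{b,i}$ is, given the past, centered and sub-Gaussian with variance proxy $\lesssim1/N$. If $p_{b,i}$ is below a threshold of size $\lesssim1/N$, take $\chi_{b,i}=0$. We may thus assume that $p_{b,i}>\tau$ and that $Np_{b,i}$ exceeds a large power of $mL$.

Let $d(x)$ be the probability that the batch's policy mixture visits the row of $i$ under $f(x)$, and put $\bar d=d(\bar x_b)$. By (3), $\bar d\ge p_{b,i}/(8m)$. Let $V$ be the fraction of episodes that visit the row. Let $U$ be $1/N$ times the sum, over these visits, of the observation minus $f_i(\bar x_b)$. Then $y_{b,i}-f_i(\bar x_b)=U/V$ when $V>0$.

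By (R1), up to errors of at most $2/N$, the means $\mathbb EU$ and $\mathbb EV$ are the batch averages of $d(x_t)(f_i(x_t)-f_i(\bar x_b))$ and of $d(x_t)$. Expand both at $\bar x_b$. The linear terms average to zero, and $|x_t-\bar x_b|^2\le1/N$ by (R2). Lemma C.1 gives
$$|\mathbb EU|+|\mathbb EV-\bar d|\le C/N.$$
By Bernstein's inequality, $|U|+|V-\bar d|\lesssim\sqrt{\bar d/N}$, and hence $V\ge\bar d/2$. It follows that $|U/V-U/\bar d|\lesssim1/(N\bar d)$. Thus (5) holds with $\chi_{b,i}=(p_{b,i}/\bar d)(U-\mathbb EU)$.

A batch is labeled before it is played, so membership in a test set is predictable. There are polynomially many choices of stage, test and $|T|$. Azuma's inequality bounds each sum of $\chi$ by $\lesssim\sqrt{|T|/N}$. The remainders in (5) add $\lesssim|T|/N\le\sqrt{|T|/N}$. □

From now on, assume the events of both lemmas. In a stage with $a\le\alpha$ coordinatewise, (R2) and Lemma D.2 show that $f$, with the points $\bar x_{b'}$, is a candidate. Its last point may also be any $x_t$ in the current batch. Hence
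$$f(\bar x_b)\in\mathcal C_b,\qquad f(x_t)\in\mathcal C_b\quad\text{for all }t\text{ in batch }b.\tag{6}$$

### D.3 Disagreement under a tight speed bound

**Lemma D.3.** *There is $\Lambda_2\lesssim1$ with the following property. In a stage with $a\le\alpha$, if $\alpha_j\le\max\{2a_j,1/N\}$, then the disagreements of the batches with pivot $j$ sum to at most $\Lambda_2$.*

The other speed bounds may be arbitrarily loose.

*Proof.* Fix the stage. A class $\mathsf c=(i,j,p',p)$ determines $\omega=p\alpha_j\le1$, and $p'\alpha_i\le\omega$. Let $T_{\mathsf c,\delta}$ be its batches of accuracy $\delta$, and write $\rho=\delta/\omega$. There are $\lesssim1$ pairs $(\mathsf c,\delta)$. The class $(j,j,p,p)$ contains all batches of $\mathsf c$, so
$$\delta_{b,j}\le\delta_{b,i}.\tag{7}$$

**Step 1: Locate each coordinate.**

Put $\Lambda=2\Lambda_1+7$. For $b\in T_{\mathsf c,\delta}$, any candidate at batch $b$ or later, and $l\in\{i,j\}$, we claim
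$$p_{b,l}|\tilde f_l(\tilde x_b)-f_l(\bar x_b)|\le(\Lambda-1)\delta,\qquad|u_b-pf_j(\bar x_b)|\le\Lambda\delta.\tag{8}$$
This is trivial if $\delta=1$. Otherwise, the batches of the class among the $N\rho^2$ before $b$ form a test set of size at least $1/(N\delta^2)$. By (1), the weighted averages of the candidate and of the truth on this set differ by at most $2\Lambda_1\delta$. Each average is within $\frac54\omega\cdot2\rho\le3\delta$ of the corresponding value at $b$. This proves the first bound. Rounding the anchor adds at most $1/N\le\delta$.

**Step 2: Count batches near a position.**

We claim that for every interval $I$ of length $\rho$,
$$\#\{b\in T_{\mathsf c,\delta}:\bar x_b\in I\}\lesssim1/\delta,\qquad\text{and hence}\qquad|T_{\mathsf c,\delta}|\lesssim(1+1/\rho)/\delta.\tag{9}$$
If $T_{\mathsf c,\delta}$ is nonempty, the definition of accuracy gives $N\rho^2\ge1$. Divide all batches into consecutive groups of $w=\lfloor N\rho^2/4\rfloor+1$.

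A group has at most $1+4/(N\delta^2)$ members of $T_{\mathsf c,\delta}$. Otherwise its last member would have accuracy at most $\delta/2$. (For $\delta=1/N$ the bound is trivial.) If $\rho\ge1$, there are at most five groups, and the claim follows from $N\delta\ge1$.

Suppose $\rho<1$. Bounding a minimum by a geometric mean, the number of members in a group is at most
$$1+\min\{N\rho^2/4,\ 4/(N\delta^2)\}\le1+\rho/\delta\le2\rho/\delta.$$
If a group has some $\bar x_b\in I$, then by (R2) all its points $x_t$ lie within $2\rho$ of $I$. By (R3), the number of such groups is at most $1+5L^4\rho N/w\lesssim1/\rho$. Multiplying the two bounds proves (9).

**Step 3: Dispose of coarse accuracies.**

Call $(\mathsf c,\delta)$ *fine* if $\Lambda\rho\le1/8$, and *coarse* otherwise. By (9),
$$\delta|T_{\mathsf c,\delta}|\lesssim1\quad\text{if coarse},\qquad\delta\rho|T_{\mathsf c,\delta}|\lesssim1\quad\text{if fine}.\tag{10}$$
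Call a batch fine or coarse according to its pivot accuracy $\delta_{b,j}$.

By (2), (4) and (8), every $\pi\in\Pi_b$ and $z\in\mathcal C_b$ satisfy
$$|v^\pi(z)-v^\pi(f(\bar x_b))|\le5\Lambda\sum_i\delta_{b,i}.$$
Each policy in $\Pi_b$ is optimal somewhere in $\mathcal C_b$, so $\Delta_b\le20\Lambda\sum_i\delta_{b,i}$. In a coarse batch all these accuracies are coarse, by (7). So (10) bounds the total disagreement of coarse batches by $\lesssim1$.

If $\alpha_j\le1/N$, every batch with pivot $j$ is coarse and we are done. Assume from now on that $\alpha_j\le2a_j$.

**Step 4: Show that plausible models are close to the true curve.**

The map $X=pf_j$ has $\frac38\omega\le|X'|\le\frac54\omega$ on $[-2,2]$. For a fine batch $b$ and $z\in\mathcal C_b$, (8) shows that there is a unique $x(z)\in[-2,2]$ with $f_j(x(z))=z_j$, and that
$$|x(z)-\bar x_b|\le3\Lambda\delta_{b,j}/\omega.\tag{11}$$
Define
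$$e_{b,i}=\sup_{z\in\mathcal C_b}p_{b,i}|z_i-f_i(x(z))|,\qquad\varepsilon_b=5\sum_ie_{b,i}.$$
We prove that
$$\sum_{b\text{ fine, pivot }j}\varepsilon_b\lesssim1.\tag{12}$$

Fix $\mathsf c=(i,j,p',p)$ and $\delta$, and let $\psi=p'f_i\circ X^{-1}$. By Lemma C.1(a), $|\psi'|\le4$ and $|\psi''|\le C/\omega$. The domain of $\psi$ has length at most $5\omega$, so $\psi'$ has total variation at most $C$. By (8), $e_{b,i}\le5\Lambda\delta$ for fine batches in $T_{\mathsf c,\delta}$. If $(\mathsf c,\delta)$ is coarse, (10) bounds their sum. Suppose it is fine, and write $T=T_{\mathsf c,\delta}$.

*Signed residuals.* Fix $b\in T$ and a candidate at batch $b$ that attains at least half of $e_{b,i}$. For $b'\le b$ in $T$, put
$$\tilde X_{b'}=p\tilde f_j(\tilde x_{b'}),\qquad\tilde Y_{b'}=p'\tilde f_i(\tilde x_{b'}),\qquad Q_{b'}=\tilde Y_{b'}-\psi(\tilde X_{b'}).$$
Thus $e_{b,i}\le2|Q_b|$. Let $X_{b'}=X(\bar x_{b'})$ and $Y_{b'}=\psi(X_{b'})$ be the true values. By (8), $\tilde X_{b'}$ and $u_{b'}$ lie in the domain of $\psi$, and
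$$\big|Q_{b'}-(\tilde Y_{b'}-Y_{b'})+\psi'(u_{b'})(\tilde X_{b'}-X_{b'})\big|\lesssim\delta^2/\omega=\delta\rho .$$
Over any anchor interval, the tests bound the sums of $\tilde Y_{b'}-Y_{b'}$ and of $\tilde X_{b'}-X_{b'}$ by $2\Lambda_1$. Summation by parts in the anchor bounds the sum weighted by $\psi'(u_{b'})$ by $C\Lambda_1$. Together with (10), this gives
$$\Big|\sum_{b'\in T,\ b'<b,\ u_{b'}\in I}Q_{b'}\Big|\lesssim1\qquad\text{for every interval }I.\tag{13}$$

*Absolute residuals.* Apply Lemma C.1(c) to $\tilde f$ and to $f$, with $\ell=2+\log_2N$. This gives a real polynomial $g_b$ of degree at most $\ell$ such that
$$|g_b(\tilde X_{b'})-Q_{b'}|\le1/N\qquad\text{for all }b'\le b\text{ in }T.$$
Let $I_{b'}=[u_{b'}-2\Lambda\delta,\,u_{b'}+2\Lambda\delta]$. This interval contains $\tilde X_{b'}$ and does not depend on the candidate. We claim
$$\sum_{b'\in T,\ b'<b}\min\{\delta,\|g_b\|_{I_{b'}}\}\lesssim1.\tag{14}$$

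We may assume $g_b\ne0$. Call $b'$ *near* if $u_{b'}$ is within $4(\ell+1)\Lambda\delta$ of the real part of a root of $g_b$. By (8), the points $\bar x_{b'}$ of near batches lie in at most $\ell$ intervals of length $\lesssim\rho$. By (9) there are $\lesssim1/\delta$ near batches, and they contribute $\lesssim1$ to (14).

The other anchors lie in at most $\ell+1$ intervals, on each of which $g_b(\tilde X_{b'})$ has constant sign. By (13), the corresponding values $|g_b(\tilde X_{b'})|$ sum to $\lesssim1$. For such $b'$, the distance to each root varies by a factor of at most $1+1/\ell$ over $I_{b'}$. Factoring $g_b$ gives $\|g_b\|_{I_{b'}}\le3|g_b(\tilde X_{b'})|$. This proves (14).

Lemma C.2 now gives $\sum_{b\in T}\min\{\delta,\|g_b\|_{I_b}\}\lesssim1$. Since $e_{b,i}\le\min\{5\Lambda\delta,\ 2\|g_b\|_{I_b}+2/N\}$, summing over $(\mathsf c,\delta)$ proves (12).

**Step 5: Charge errors along the curve to a convex envelope.**

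Fix a fine pair $(\mathsf c,\delta)$ with $\mathsf c=(j,j,p,p)$. Let
$$\Pi_\omega=\{\pi:\hat d_i^\pi\alpha_i\le\omega\text{ for all }i\},\qquad\varphi_\pi=v^\pi\circ f.$$
Then $\Pi_b\subset\Pi_\omega$ for every batch of the class. Also $\tau\alpha_i\le\omega$ for all $i$. By (3) and Lemma C.1(b), every $\pi\in\Pi_\omega$ has $|\varphi_\pi'|,|\varphi_\pi''|\le\kappa:=Cm\omega$ on $[-2,2]$. Hence
$$\Phi(x)=\max_{\pi\in\Pi_\omega}\varphi_\pi(x)+\kappa x^2/2$$
is convex and $3\kappa$-Lipschitz. Its second derivative is a measure $\mu$ on $(-2,2)$ of mass at most $6\kappa$.

Take $b\in T_{\mathsf c,\delta}$. Put $r=6\Lambda\rho\le3/4$ and $E_b=r\,\mu([\bar x_b-r,\bar x_b+r])$. Let $\pi^\circ$ be optimal for $f(\bar x_b)$, so that $\pi^\circ\in\Pi_b$ by (6). For $\pi\in\Pi_b$, define
$$G(t)=\varphi_{\pi^\circ}(\bar x_b+t)-\varphi_\pi(\bar x_b+t),\qquad|t|\le r.$$
The convex function $\varphi_{\pi^\circ}(x)+\kappa x^2/2$ lies above its tangent at $\bar x_b$, and this tangent supports $\Phi$. Within distance $r$, $\Phi$ exceeds the tangent by at most $E_b$. Therefore $G\ge-E_b$.

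By (2) and (4),
$$|v^{\pi'}(z)-\varphi_{\pi'}(x(z))|\le\varepsilon_b\qquad(\pi'\in\Pi_b,\ z\in\mathcal C_b).\tag{15}$$
Choose $z\in\mathcal C_b$ for which $\pi$ is optimal, and let $t_0=x(z)-\bar x_b$. Then $G(t_0)\le2\varepsilon_b$ by (15), and $|t_0|\le r/2$ by (11).

Since $G\ge-E_b$ and $|G''|\le2\kappa$, Taylor's formula from $t_0$ to $t_0\pm r/2$ gives
$$|G'(t_0)|\,r/2\le2\varepsilon_b+E_b+\kappa r^2/4.$$
A second application gives $|G|\le C(\varepsilon_b+E_b+\kappa r^2)$ on $[-r,r]$. This holds for all $\pi\in\Pi_b$, so (11) and (15) yield
$$\Delta_b\le C(\varepsilon_b+E_b+\kappa r^2).$$

The first term is summed in (12). For the other two, (9) and (10) give
$$\sum_{b\in T_{\mathsf c,\delta}}E_b=r\int\#\{b\in T_{\mathsf c,\delta}:|\bar x_b-x|\le r\}\,d\mu(x)\lesssim\frac{\rho\,\omega}{\delta}=1,$$
$$\kappa r^2|T_{\mathsf c,\delta}|\lesssim\delta\rho|T_{\mathsf c,\delta}|\lesssim1 .$$
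Summing over $(\mathsf c,\delta)$ and adding Step 3 gives a bound $\lesssim1$ that does not involve $\Lambda_2$. Take $\Lambda_2$ to be this bound. □

### D.4 Assembly

Initially $a\le\alpha$. By Lemma D.3, $\alpha_j$ is halved only if $\alpha_j>\max\{2a_j,1/N\}$. So $a\le\alpha$ holds throughout, and there are at most $1+m\log_2N$ stages. Each stage has total disagreement at most $m\Lambda_2+1$.

By (6) and (R1), each episode of batch $b$ has normalized regret at most $\Delta_b+2/N$. Including the initial batches, the total is at most $mN+N\sum_b\Delta_b+2N\lesssim N=\sqrt n$. This proves Theorem 4.2. □

## E Proof of Proposition 5.1

Let $g_t\ge0$ be the incumbent's normalized regret in round $t$, and $g_t'\ge0$ that of a given challenger. By Azuma's inequality, after any $u\le w$ rounds of a challenge,
$$\Big|D-\sum_t(g_t-g_t')\Big|\le R\sqrt w+\epsilon_0u.\tag{16}$$
The right side is at most $2R\sqrt w$ if $w\le|J|$ for some $J\in\mathcal P$.

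With probability $1-O(1/K)$, inequality (16), the guarantees of all base runs covered by safety, and the Chernoff bounds below hold together. We work on this event. Within a block, regard the incumbent as running to its planned end. Its trajectory is then independent of that block's launch coins.

**Step 1: Count epochs.**

Suppose an epoch starts in $J$, and one of its blocks also starts in $J$ with planned length $n$. The earlier blocks have total length $(n-1)/3<|J|$. Both $n$ and $|J|$ are powers of four, so $n\le|J|$. The incumbent's regret in the block is therefore at most $R\sqrt n$.

By (16), a win requires the incumbent's regret in the cell to be at least $2R\sqrt w$. At most $\sqrt{n/w}$ cells of length $w$ have this property. The expected number of them that are challenged is at most one, so fewer than $L$ are. The block thus ends without a restart.

It follows that each $J$ contains at most one epoch start, and meets at most two epochs. The planned block lengths of an epoch $E$ satisfy $\sum\sqrt n\le C\sqrt{|E|}$. Hence
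$$\sum_{\text{blocks}}\sqrt n\le C\sum_E\sum_J\sqrt{|E\cap J|}\le C\sum_J\sqrt{|J|}.\tag{17}$$

**Step 2: Bound the incumbent's regret.**

Let $B$ be the realized part of any block. Call a cell of length $w$ *heavy* if it lies inside some $J$ and the incumbent's regret on it is at least $7R\sqrt w$. A challenger on a heavy cell has regret at most $R\sqrt w$. By (16), its score $D$ never falls below $-3R\sqrt w$, and it wins by the end of the cell.

Among the first $2L\sqrt{n/w}$ heavy cells of length $w$, at least $L$ are challenged. So $B$ contains at most $2L\sqrt{n/w}$ complete heavy cells of that length.

Partition each $J\cap B$ into maximal cells, of which there are at most six of each length. Repeatedly split heavy cells into their four children. Cells of length one are never heavy. Each resulting cell has regret less than $7R$ times the square root of its length, and is either maximal or a child of a heavy cell. Therefore
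$$\sum_{t\in B}g_t\le CR\sum_J\sqrt{|J\cap B|}+CRLq\sqrt n.$$
Each $J$ meets $O(q)$ blocks. With (17), the incumbent's total regret is at most $L^CR\sum_J\sqrt{|J|}$.

**Step 3: Bound the other lanes.**

An idle lane has regret at most $g_t+2\epsilon_0$ in round $t$. By the stopping rule and (16), a challenge lasting $u$ rounds exceeds the incumbent's regret by at most $6R\sqrt w+\epsilon_0u$. A block has at most $L\sqrt{n/w}$ challenges in lane $w$, so (17) bounds the sum of the first terms.

Finally, $\epsilon_0$ times the number of rounds is at most $\sum_J\sqrt{|J|}$. Add the $q$ lanes, the leftover episodes and the failure event. This proves Proposition 5.1. □

## F Proof of Theorem 5.2

Let $W\le K/q$ be the largest power of four with
$$\sqrt W\le\sigma^{-\beta/(\beta+1)}/(6mL\sqrt q).\tag{18}$$
If there is none, then $1\lesssim\sigma^{\beta/(\beta+1)}$ and the theorem is trivial. Otherwise $\sigma\le1/6$, $qW\le\sigma^{-2}$, and
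$$W^{-1/2}\lesssim K^{-1/2}+\sigma^{\beta/(\beta+1)}.\tag{19}$$

**Step 1: Establish two properties of the path.**

With probability at least $1-1/K$, the following hold for every stretch of $n\le\sigma^{-2}$ steps within the first $4K$ episodes.

- **(P1)** $|\theta_{k+n}-\theta_k|\le L\sigma\sqrt n$.
- **(P2)** Each interval of length $r\ge L\sigma$ contains at most $CLr\sqrt n/\sigma$ of the points $\theta_k,\dots,\theta_{k+n-1}$.

Property (P1) follows from the sub-Gaussian bound and $\sigma^2n\le\sigma\sqrt n$.

For (P2), it suffices to treat the $O(\sqrt n)$ reachable intervals $I$ of a grid with mesh $r=L\sigma$ based at $\theta_k$. Choose a convex $\phi$ with $|\phi'|\le2r$ and with $\phi''=1$ on the $r$-neighborhood of $I$. By (P1) each step has size at most $r$, so
$$\tfrac12\sum_{t:\,\theta_t\in I}(\theta_{t+1}-\theta_t)^2\le\phi(\theta_{k+n})-\phi(\theta_k)-\sum_t\phi'(\theta_t)(\theta_{t+1}-\theta_t)\le CrL\sigma\sqrt n.$$
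The last inequality uses (P1) and Azuma's inequality.

Suppose there are $M$ visits to $I$. By Assumption 2.1 and Azuma's inequality, at least $M/2-L\sqrt n$ of them are followed by a step of size at least $\sigma/4$. Hence $M\le CL^2\sqrt n$, which proves (P2).

Condition on a path with both properties, and put $\lambda_n=L\sigma\sqrt{qn}$. By (18), $\lambda_W\le1/(6m)$. Every coordinate of $F$ is $1$-Lipschitz. So values vary within a round by at most $\epsilon_0=m\lambda_1\le W^{-1/2}$.

**Step 2: Approximate the link on $W$ rounds.**

Cover the rounds by consecutive intervals of length $W$, and fix one of them. Consider the ball of radius $3\lambda_W\le1/2$ around its first latent point.

For finite $\beta$, let $D=\lceil\beta\rceil$. The Taylor polynomial of $F$ of degree $D-1$ has error at most $\eta=(3\lambda_W)^\beta$ per coordinate on this ball. For $\beta=\infty$, use degree $D=\lceil\log_2(3m^2K)\rceil$ and $\eta=2^{-D}$. In both cases $3m^2\eta\le W^{-1/2}$; for finite $\beta$ this follows from (18).

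The Taylor polynomial preserves the row sums of the kernel. Mix it, with weight $2S\eta$, with the model that has uniform transitions and rewards $1/2$. All coordinates then lie strictly between zero and one on the ball. Add an arbitrarily small linear term that preserves row sums, so that no coordinate is constant. The resulting polynomial $F^\circ$ has degree at most $D$, maps the ball into $\mathcal Z$, and satisfies $\|F^\circ-F\|_1\le W^{-1/2}$ there.

**Step 3: Find the regular segments.**

Let $Z$ contain the real parts of the roots of all $F_i^\circ$ and $(F_i^\circ)'$. Then $|Z|\le2mD$.

Consider a run of $n\le W$ rounds in one lane that starts in our interval at a latent point $\theta^\circ$. Suppose $\operatorname{dist}(\theta^\circ,Z)\ge128HD\lambda_n$. Put $f(x)=F^\circ(\theta^\circ+\lambda_nx)$. Let $x_t$ be the latent point of the run's $t$-th episode, minus $\theta^\circ$, divided by $\lambda_n$.

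Factoring the polynomials shows that both ratios in Definition 4.1 differ from one by at most
$$\Big(1+\frac1{16HD}\Big)^D-1\le\frac1{8H}.$$
Step 2 gives $f([-2,2])\subset\mathcal Z$ and (R1). Property (P1) gives $|x_t|\le1$ and (R2). Property (P2) bounds the count in (R3) by $CL^2qrn\le L^4rn$. The run is therefore a regular segment.

**Step 4: Sum over scales.**

Split our interval recursively into quarters. *Mark* a subinterval of length $w$ if the path comes within $128HD\lambda_w$ of $Z$ during it. By Step 3 and Theorem 4.2, unmarked subintervals are safe. Single rounds are always safe.

All $qw$ latent points of a marked subinterval lie within $129HD\lambda_w$ of $Z$. By (P2), the number of marked subintervals of length $w$ is $\lesssim D^2\sqrt{W/w}$.

Now split only marked subintervals, stopping at length one. Every resulting piece is safe, and is either the whole interval or a child of a marked subinterval. Hence the square roots of the lengths of the pieces sum to
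$$\lesssim\sqrt W+\sum_wD^2\sqrt{W/w}\,\sqrt w\lesssim D^2\sqrt W.$$
There are at most $2K/W$ intervals of length $W$. Proposition 5.1 gives $\mathbb E[\mathrm{Reg}_K]\lesssim D^2K/\sqrt W$. Now apply (19), with $D\le2\beta$ for finite $\beta$ and $D\lesssim1$ for $\beta=\infty$. This proves Theorem 5.2. □

## G Proof of Theorem 5.3

**Step 1: Construct the instance.**

From the initial state, action $a\in\{-1,+1\}$ reaches a good state with probability $\frac12+a\epsilon\sin(\theta/r)$. The only reward is one, earned in the good state at stage two.

For finite $\beta$, take $r=\sigma^{1/(\beta+1)}$ and $\epsilon=r^\beta/4$. The derivative of order $l<\beta$ of the sine term is bounded by $\epsilon r^{-l}\le1$. For $l=\lceil\beta\rceil-1$, its increments are at most
$$\epsilon r^{-l}\min\{2,|x-y|/r\}\le|x-y|^{\beta-l}.$$
So the link belongs to $\mathcal H_\beta$. For $\beta=\infty$, take $r=1$ and $\epsilon=1/4$.

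The phase $\varphi_k=\theta_k/r$ has Gaussian steps of standard deviation $s=\sigma^{\beta/(\beta+1)}\le4\epsilon$. Start it uniformly modulo $2\pi$. Extend it to earlier times as a stationary walk on the circle, with no observations before episode one.

**Step 2: Bound the information in the recent past.**

Fix $k$ and a small constant $c_0\le1/4$. Let $W=\max\{1,\lfloor c_0/(\epsilon s)\rfloor\}$ and $\lambda=s\sqrt W\le1$. With probability $\lambda/\pi$, the phase $\varphi_{k-W}$ lies in $[-\lambda,\lambda]$ modulo $2\pi$. Condition on this event and on the whole history through episode $k-W$.

Compare the true law with the law in which episodes $k-W+1,\dots,k-1$ return fair coins. The relative entropy is at most
$$\sum_t4\epsilon^2\,\mathbb E\sin^2\varphi_t\le8\epsilon^2\lambda^2(W-1)\le8c_0^2.$$

**Step 3: Convert ambiguity into regret.**

Under the fair-coin law, the action in episode $k$ is independent of $\varphi_k$. The phase lies in each of $[\lambda,2\lambda]$ and $[-2\lambda,-\lambda]$ with probability at least a universal $c_1>0$. So, with probability at least $c_1$, the action is wrong and $|\sin\varphi_k|\ge\lambda/2$.

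Take $c_0=c_1/4$. By Pinsker's inequality, this event has probability at least $c_1/2$ under the true law. It costs at least $\epsilon\lambda$. The expected regret of episode $k$ is therefore at least
$$c\,\epsilon\lambda^2=c\,\epsilon s^2W\ge c\,c_0s/2.$$
Summing over $k$ gives the second term, even when the link is known.

Constant links belong to every $\mathcal H_\beta$, and the two-point bound gives $c\sqrt K$ on one of them. The larger of the two lower bounds is at least half their sum. This proves Theorem 5.3. □

## H Proof of Theorem 5.4

In this section, multiplicative constants may depend on $S,A,H,d,\beta$.

**Step 1: Find safe intervals.**

With probability at least $1-1/K$, the walk moves at most $\lambda_n=L\sigma\sqrt{dqn}$ within any $n$ rounds of the first $4K$ episodes. Choose $W$ as in (18), with a sufficiently large constant in place of $6m$.

Fix an interval of $W$ rounds. Let $P_\pi$ be the Taylor polynomial of degree $\lceil\beta\rceil-1$ of $v^\pi\circ F$ at its first latent point. By the choice of $W$, its error on the ball of radius $3\lambda_W$ is at most $C\lambda_W^\beta\le W^{-1/2}$. Values also vary by at most $W^{-1/2}$ within a round.

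Let $Z$ be the union of the zero sets of the nonzero differences $P_\pi-P_{\pi'}$. Split the interval recursively into quarters. Mark a subinterval of length $w$ if its first latent point is within $2\lambda_w$ of $Z$.

A run of length $n\le w$ that starts in an unmarked subinterval stays in a ball that avoids $Z$. One policy maximizes $P_\pi$ throughout that ball, and so is $2W^{-1/2}$-optimal during the run. By the EXP3.P bound and Azuma's inequality, the subinterval is safe.

**Step 2: Count marked intervals.**

Sum the tube-volume bound over a cover of $\mathbb R^d$ by unit balls, weighted by the Gaussian density. This shows that the $r$-neighborhood of any translate and dilate of $Z$ has standard Gaussian measure at most $Cr$.

The set $Z$ is determined at the start of the interval. After $j\ge1$ subintervals of length $w$, the displacement has law $N(0,\sigma^2qjw\,I_d)$. So the next subinterval is marked with probability at most $CL/\sqrt j$. The expected number of marked subintervals of length $w$ is at most $CL\sqrt{W/w}$.

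As in Step 4 of Section F, we obtain a safe cover $\mathcal P$ with $\mathbb E\sum_{J\in\mathcal P}\sqrt{|J|}\le CL^2K/\sqrt W$. Proposition 5.1 and the choice of $W$ prove Theorem 5.4. □
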